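\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\seff}{\sigma_{\mathrm{eff}}}

\begin{document}
\title{Anchored Jensen: A Short Convergence Proof for Over-the-Air MoE Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a Mixture of Experts (MoE) is fused over a wireless channel, each training step is perturbed by both data sampling and receiver noise. Kou, Lei, Zhu and Yang give a convergence theorem for preconditioned stochastic gradient descent (SGD) in this setting. The known route to it first bounds the variance of the noisy gradient and then inserts that bound into a second-moment expansion. We give a proof that needs neither step. It rests on the fact that an $L$-smooth function becomes concave once $\frac L2\|x-a\|^2$ is subtracted, for any anchor point $a$. One anchor removes the channel noise, a second removes the sampling noise, and a third yields descent. We obtain the full theorem with its original constants, under fewer assumptions and for stepsizes up to $1/(LM)$ in place of $m/(LM^2)$.
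\end{abstract}

\section{Introduction}

Over-the-air computation lets distributed experts add their outputs in a single transmission. The AirMoE system of Kou \emph{et al.}~\cite{airmoe} keeps this transmission inside the training loop, so the loss is evaluated at a noisy prediction. Its main result \cite[Theorem~2]{airmoe} bounds a weighted average of the squared gradient norms of the noise-smoothed objective along preconditioned SGD.

The known argument has two stages. The statistical stage shows that the gradient is unbiased and merges the two sources of randomness into one variance bound \cite[Lemma~1]{airmoe}. The optimization stage expands the second moment of the gradient in order to separate that variance from the signal again \cite{gl,wmgl}. Both stages rely on the cancellation of cross terms.

The two sources need not be merged at all. Jensen's inequality can remove them one after the other, directly inside the objective. The cost of each removal is a mean squared distance to an \emph{anchor} of our choice. For the channel we choose the update that a noiseless link would have produced, and a Lipschitz bound then gives the cost at once. Our contributions are the following.

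\begin{itemize}
\item We prove the main theorem of \cite{airmoe} from a single concavity property, with no variance lemma and no expansion of a square. No result of \cite{airmoe} and no convergence theorem for SGD is invoked.
\item The proof uses neither second derivatives of the loss nor symmetry or centering of the noise, and it admits stepsizes larger by the condition number $M/m$ of the preconditioner.
\item We make explicit four conventions on which the statement depends, and show by example that each is needed. These examples are separate from the proof.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:form} sets up the model. Section~\ref{sec:theory} states the results, Section~\ref{sec:comp} compares the proofs and examines the conventions, and Section~\ref{sec:concl} concludes. The whole proof of the theorem is in Appendices~\ref{app:lemma} and~\ref{app:main}.

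\section{Related Work}\label{sec:related}

\subsection{Nonconvex and Preconditioned SGD}
Weighted gradient bounds for nonconvex SGD are due to Ghadimi and Lan~\cite{gl}; see also the survey~\cite{bcn}. The closest earlier result is that of Wang, Ma, Goldfarb and Liu \cite[Lemma~2.1 of the arXiv version]{wmgl}. Given an unbiased gradient of bounded variance, they obtain the one-step inequality \eqref{eq:onestep} below for stepsizes up to $m/(LM^2)$. Their proof combines the descent lemma with a bias--variance expansion, a pattern that recent expositions retain~\cite{weissmann}.

We keep the telescoping step of these works. What differs is the derivation of the one-step inequality, which does not take a variance bound for the noisy gradient as input.

\subsection{Learning and Inference over the Air}
The model, the smoothed objective and the constants used here all come from \cite{airmoe}. Aggregation error in over-the-air MoE inference is studied in \cite{yang}. For over-the-air split learning, \cite{li} derives a nonconvex bound from conditional moments of the received gradient.

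We propose no new system and address only the proof of the guarantee in \cite{airmoe}.

\subsection{Semiconcavity and Jensen Gaps}
It is classical that a smooth function minus a large enough quadratic is concave~\cite{cs}. Jensen inequalities with a quadratic correction are also well known; see \cite{rw} for the strongly convex counterpart. Kleinberg, Li and Yuan~\cite{kly} view an SGD step as an exact gradient step followed by a centered perturbation, and we borrow that view.

None of these ingredients is ours. Our contribution is to apply them to each noise source in turn and to leave the anchor free.

\section{Over-the-Air Training Formulation}\label{sec:form}

\subsection{Prediction and Objective}
As in \cite[Theorem~2]{airmoe}, the routing is smooth and the memory state $\mathcal M$ is frozen, so we omit $\mathcal M$. For parameters $\Theta\in\mathbb R^n$ and a sample $i$ with label $Y^{(i)}$, the experts produce $\hat y^{(i)}(\Theta)\in\mathbb R^{d_y}$. The cloud receives $\hat y^{(i)}(\Theta)+e$, where the law of the noise $e$ may depend on $i$ but not on $\Theta$. The smoothed objective, called $\bar{\mathcal L}$ in \cite{airmoe}, is
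\begin{equation}
f(\Theta)=\E_i F_i(\Theta),\quad
F_i(\Theta)=\E_e\,\ell\big(\hat y^{(i)}(\Theta)+e,Y^{(i)}\big).
\label{eq:f}
\end{equation}

\subsection{Gradient and Update}
Let $J_i$ be the Jacobian of $\hat y^{(i)}$, and let $\nabla\ell$ be the gradient of the loss in its first argument. The over-the-air gradient and the update are
\begin{align}
g(\Theta;i,e)&=J_i(\Theta)^{\top}\nabla\ell\big(\hat y^{(i)}(\Theta)+e,Y^{(i)}\big),\label{eq:g}\\
\Theta_{t+1}&=\Theta_t-\alpha_tH_t\,g(\Theta_t;i_t,e_t).\label{eq:update}
\end{align}
Table~\ref{tab:notation} collects the remaining symbols. Norms are Euclidean or spectral.

\begin{table}[t]
\centering
\caption{Key Notations}\label{tab:notation}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{lX}
\toprule
Notation & Explanation\\
\midrule
$g^0=g(\Theta;i,0)$ & Gradient over a noiseless link.\\
$\bar g=\E_e\,g(\Theta;i,e)$ & Gradient averaged over the channel.\\
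$\nu=\sigma_c^2/(2\rho_{\min})$ & Noise level, for receiver-noise power $\sigma_c^2$ and least receive scaling $\rho_{\min}$.\\
$\kappa=G^2L_y^2d_y$ & Sensitivity of the gradient to noise.\\
$\seff^2=\sigma^2+\kappa\nu$ & Effective noise constant.\\
$\Delta=f(\Theta_1)-f_{\inf}$ & Initial gap.\\
\bottomrule
\end{tabularx}
\end{table}

\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}[Objective]\label{as:f}
The function $f$ is finite, $f\ge f_{\inf}$, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Loss and forward map]\label{as:loss}
Each $\hat y^{(i)}$ is continuously differentiable with $\|J_i\|\le G$, and $\nabla\ell(\cdot,Y)$ is $L_y$-Lipschitz for every $Y$.
\end{assumption}

\begin{assumption}[Channel and sampling]\label{as:noise}
For every $i$, $\E_e\|e\|^2\le d_y\nu$. For every $\Theta$, the data-sampling variance satisfies $\E_i\|\bar g-\nabla f(\Theta)\|^2\le\sigma^2$.
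\end{assumption}

\begin{assumption}[Update]\label{as:update}
The point $\Theta_1$ and the stepsizes $\alpha_t>0$ are deterministic. Each pair $(i_t,e_t)$ is drawn independently of the past. The symmetric matrix $H_t$ is determined by the past and satisfies $mI\preceq H_t\preceq MI$, with $m>0$.
\end{assumption}

These are hypotheses of \cite[Theorem~2]{airmoe}, or weakenings of them, under the conventions examined in Section~\ref{sec:abl}. In particular, centered noise with covariance at most $\nu I$ has $\E\|e\|^2\le d_y\nu$.

\subsection{The Anchored Jensen Inequality}

\begin{lemma}[Anchored bounds]\label{lem}
Let $\nabla f$ be $L$-Lipschitz. For all $a,v\in\mathbb R^n$ and every square-integrable random vector $X$,
\begin{align}
\E f(X)&\le f(\E X)+\tfrac L2\,\E\|X-a\|^2,\label{eq:J}\\
f(a+v)&\le f(a)+\langle\nabla f(a),v\rangle+\tfrac L2\|v\|^2.\label{eq:T}
\end{align}
\end{lemma}

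\noindent\emph{Proof.} See Appendix~\ref{app:lemma}.

The anchor $a$ in \eqref{eq:J} need not be the mean of $X$. This matters because the channel acts through a nonlinear loss. The mean update is awkward to estimate, whereas the noiseless update is explicit.

\subsection{Main Result}

\begin{theorem}[Stationarity of the smoothed objective]\label{thm}
Let Assumptions~\ref{as:f}--\ref{as:update} hold, and let $\alpha_t\le1/(LM)$ for all $t$. Then, for every $T\ge1$,
\begin{equation}
\frac{\sum_{t=1}^T\alpha_t\,\E\|\nabla f(\Theta_t)\|^2}{\sum_{t=1}^T\alpha_t}
\le\frac{2\Delta+LM^2\seff^2\sum_{t=1}^T\alpha_t^2}{m\sum_{t=1}^T\alpha_t}.
\label{eq:main}
\end{equation}
If also $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, then $\liminf_{t\to\infty}\E\|\nabla f(\Theta_t)\|^2=0$.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:main}.

Since $m/(LM^2)\le1/(LM)$, Theorem~\ref{thm} contains both conclusions of \cite[Theorem~2]{airmoe} with the same constants. The proof passes from the actual direction $g$ to $\bar g$ and then to $\nabla f$. The first passage contributes $\kappa\nu$ and the second contributes $\sigma^2$, which is why the two terms add.

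\begin{remark}[Mini-batches and fixed routing]
A mini-batch may be treated as one index $i$, because the bound $\E_e\|g-g^0\|^2\le\kappa\nu$ survives averaging by convexity. The proof also applies on an open convex region that the iterates do not leave, such as one on which the routing is fixed. Apart from the current iterate, $f$ is evaluated only at possible next iterates and their averages.
\end{remark}

\subsection{Iteration Complexity}

\begin{corollary}[Constant stepsize]\label{cor}
Let Assumptions~\ref{as:f}--\ref{as:update} hold with $\Delta,\seff>0$, and let $0<\bar\alpha\le1/(LM)$. If $\alpha_t\equiv\min\{\bar\alpha,\sqrt{2\Delta/(LM^2\seff^2T)}\}$, then
\begin{equation}
\min_{t\le T}\E\|\nabla f(\Theta_t)\|^2\le\frac{2\Delta}{m\bar\alpha T}+\frac{2M}{m}\sqrt{\frac{2L\Delta\seff^2}{T}}.
\end{equation}
\end{corollary}

\noindent\emph{Proof.} See Appendix~\ref{app:cor}.

The choice $\bar\alpha=m/(LM^2)$ recovers the bound in \cite[Theorem~3]{airmoe}. The choice $\bar\alpha=1/(LM)$ divides its first term by $M/m$.

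\section{Comparison and Analyses}\label{sec:comp}

\subsection{Comparison with the Variance Route}
The appendices of \cite{airmoe} were not available to us. We therefore compare with the shortest earlier route we know, which is a direct proof of \cite[Lemma~1]{airmoe} followed by \cite[Lemma~2.1]{wmgl}. Table~\ref{tab:comp} lists the steps.

\begin{table}[t]
\centering
\caption{Steps Used by the Two Proofs}\label{tab:comp}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{Xcc}
\toprule
Step & Earlier & Here\\
\midrule
Differentiation under the expectation & yes & yes\\
Lipschitz bound on $g-g^0$ & yes & yes\\
Consequence of $L$-smoothness & \eqref{eq:T} & \eqref{eq:J}, \eqref{eq:T}\\
Law of total variance for $g$ & yes & no\\
Channel variance versus $\E_e\|g-g^0\|^2$ & yes & no\\
Expansion of $\E\|g\|^2$ about $\nabla f$ & yes & no\\
Telescoping & yes & yes\\
\bottomrule
\end{tabularx}
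\end{table}

The earlier route is already elementary, so the saving is modest in absolute terms. Its three orthogonality computations disappear, together with the intermediate variance lemma. In exchange we use \eqref{eq:J}, which comes from the same concave function as \eqref{eq:T} in one further line. The larger stepsize is a by-product, and the earlier route can also be adjusted to reach it.

\subsection{Ablation of the Conventions}\label{sec:abl}
The statement in \cite{airmoe} leaves room for interpretation on four points. We have taken $H_t$ to be fixed before the current draw, as in \cite{wmgl}, and the law of $e$ to be free of $\Theta$. We have taken $L$ to be a smoothness constant of $f$ itself, which the theorem in \cite{airmoe} assumes but also describes as inherited. Finally, $\sigma^2$ is the sampling variance for the objective $f$ being minimized. The alternative readings make the statement false.

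\begin{proposition}[Necessity of the conventions]\label{prop}
For the iteration \eqref{eq:g}--\eqref{eq:update}, Theorem~\ref{thm} fails under any one of the following changes. It fails even with $\alpha_t\le m/(LM^2)$, centered Gaussian noise, and a loss with bounded Lipschitz Hessian.
\begin{enumerate}
\item[(a)] $H_t$ may depend on the current noise.
\item[(b)] The noise variance may depend on $\Theta$.
\item[(c)] $L$ is a smoothness constant only of the noiseless objective.
\item[(d)] $\sigma^2$ bounds the variance of $g^0$ instead of $\bar g$.
\end{enumerate}
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:prop}.

Item (a) reflects a familiar difficulty with adaptive methods~\cite{reddi}. Item (b) means that the theorem treats the receive scaling as given and does not follow its variation with $\Theta$ under power control.

Under reading (d), on a finite dataset, our proof gives \eqref{eq:main} with $\seff=\sigma+\sqrt{\kappa\nu}$. To see this, replace \eqref{eq:s1}--\eqref{eq:s2} below by one use of \eqref{eq:J} with anchor $\Theta-A\,\E_ig^0$, and apply Minkowski's inequality to $(g-g^0)+(g^0-\E_ig^0)$.

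\section{Conclusion}\label{sec:concl}
The convergence theorem for over-the-air MoE training follows from one concavity property used at three anchors, followed by a telescoping sum. The variance of the noisy gradient never has to be computed. Like the original theorem, ours assumes a frozen memory and smooth routing, and it does not cover switching TopK selections or Adam.

\appendices

\section{Proof of Lemma~\ref{lem}}\label{app:lemma}
Put $q(x)=f(x)-\frac L2\|x-a\|^2$. Since $\nabla f$ is $L$-Lipschitz, $\langle\nabla q(x)-\nabla q(x'),x-x'\rangle\le0$ for all $x,x'$, so $q$ is concave. Jensen's inequality gives $\E q(X)\le q(\E X)\le f(\E X)$, which is \eqref{eq:J}. The graph of $q$ lies below its tangent plane at $a$, which is \eqref{eq:T}. \hfill$\square$

\section{Proof of Theorem~\ref{thm}}\label{app:main}

\textbf{Mean direction.} On the unit ball around $\Theta$, Assumption~\ref{as:loss} bounds $\|g(\cdot\,;i,e)\|$ by
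\[
G\big(\|\nabla\ell(\hat y^{(i)}(\Theta),Y^{(i)})\|+L_yG+L_y\|e\|\big),
\]
which is integrable in $e$. By dominated convergence, $F_i$ is continuously differentiable with $\nabla F_i=\bar g$. Averaging over the dataset gives $\E_i\bar g=\nabla f$.\footnote{This is immediate for a finite dataset. For a general law of $i$, take the difference quotients of $F_i-f$ in a unit direction. They have mean zero by \eqref{eq:f}. Each is an average of directional derivatives along a segment, so its second moment is at most $\sigma^2$ by Assumption~\ref{as:noise}. They are therefore uniformly integrable, and their limit has mean zero.}

\textbf{One step.} Condition on the past, and write $\Theta=\Theta_t$, $A=\alpha_tH_t$ and $u=\nabla f(\Theta)$. The eigenvalues of $A$ lie in $[m\alpha_t,M\alpha_t]\subset(0,1/L]$. Also $\|g-g^0\|\le GL_y\|e\|$, so $\E_e\|g-g^0\|^2\le\kappa\nu$. Apply \eqref{eq:J} for fixed $i$ with anchor $\Theta-Ag^0$, then \eqref{eq:J} with anchor $\Theta-Au$, and then \eqref{eq:T} with anchor $\Theta$:
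\begin{align}
\E_e f(\Theta-Ag)&\le f(\Theta-A\bar g)+\tfrac L2M^2\alpha_t^2\,\kappa\nu,\label{eq:s1}\\
\E_i f(\Theta-A\bar g)&\le f(\Theta-Au)+\tfrac L2M^2\alpha_t^2\,\sigma^2,\label{eq:s2}\\
f(\Theta-Au)&\le f(\Theta)-u^{\top}\big(A-\tfrac L2A^2\big)u.\label{eq:s3}
\end{align}
By the eigenvalue bounds, $A-\frac L2A^2\succeq\frac12A\succeq\frac12m\alpha_tI$. Chaining the three inequalities and averaging over the past gives
\begin{equation}
\begin{split}
\E f(\Theta_{t+1})\le{}&\E f(\Theta_t)-\tfrac12m\alpha_t\,\E\|\nabla f(\Theta_t)\|^2\\
&+\tfrac L2M^2\alpha_t^2\seff^2.
\end{split}
\label{eq:onestep}
\end{equation}
All terms are finite by induction on $t$, because $f\ge f_{\inf}$.

\textbf{Summation.} Summing \eqref{eq:onestep} over $t\le T$ and using $f\ge f_{\inf}$ yields
\[
m\sum_{t=1}^T\alpha_t\,\E\|\nabla f(\Theta_t)\|^2\le2\Delta+LM^2\seff^2\sum_{t=1}^T\alpha_t^2,
\]
which is \eqref{eq:main}. If $\sum_t\alpha_t^2<\infty$, the series on the left converges. When $\sum_t\alpha_t=\infty$, this forces $\liminf_t\E\|\nabla f(\Theta_t)\|^2=0$. \hfill$\square$

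\section{Proof of Corollary~\ref{cor}}\label{app:cor}
For a constant stepsize $\alpha$, \eqref{eq:main} bounds the minimum by $2\Delta/(m\alpha T)+LM^2\seff^2\alpha/m$. Let $\alpha_*=\sqrt{2\Delta/(LM^2\seff^2T)}$. Use $1/\alpha\le1/\bar\alpha+1/\alpha_*$ in the first term and $\alpha\le\alpha_*$ in the second. \hfill$\square$

\section{Proof of Proposition~\ref{prop}}\label{app:prop}
Take $\Theta\in\mathbb R$ and $\hat y=(\Theta,0)$, and denote the argument of the loss by $(y_1,y_2)$. Unless stated otherwise, $H_t=m=M=1$ and $e=(\xi,\zeta)\sim\mathcal N(0,\frac12I)$, so that $\nu=\frac12$. A finite list of stepsizes can always be continued so that $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

(a) Let $\ell=y_1^2/2$, so that $f'(\Theta)=\Theta$ and $g=\Theta+\xi$. Set $H_t=2$ if $\xi_t>0$ and $H_t=1$ otherwise, so $M=2$. With $b=\E\max(\xi,0)>0$,
\[
\E\Theta_{t+1}=\E\Theta_t-\alpha_t\big(\tfrac32\E\Theta_t+b\big).
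\]
Starting from $\Theta_1=-2b/3$ keeps the mean fixed. Hence $\E f'(\Theta_t)^2\ge4b^2/9$ for all $t$, whatever the stepsizes.

(b) Keep $\ell=y_1^2/2$, but give $\xi$ the variance $(2+\sin\Theta)/6\le\nu$. Then $f'(\Theta)=\Theta+\frac1{12}\cos\Theta$ and $L=13/12$. With $\Theta_1=0$ and $\alpha_t=1/(t+1)$, we get $t\Theta_t=-\sum_{k<t}\xi_k$. Thus $\E\Theta_t^2\le1/(2t)$ and $\E f'(\Theta_t)^2\to1/144$.

(c) Let $\ell=(1-\cos y_2)\sin y_1$. The noiseless objective vanishes, so it is $L$-smooth for every $L>0$, whereas $f=c\sin\Theta$ with $c>0$. Take $\Theta_1=0$, $T=1$, $L\le1$ and $\alpha_1=L^{-1/2}$. The left side of \eqref{eq:main} is $c^2$. The right side is $(2c+\seff^2)\sqrt L$, which tends to zero with $L$.

(d) Let $Y=\pm1$ be equiprobable, let $s$ be a positive multiple of $2\pi$, and put
\[
\ell=\tfrac12y_1^2+Y\big(sy_1+(1-\cos y_2)\sin y_1\big).
\]
Then $f'(\Theta)=\Theta$ and $L=1$. The variance of $g^0$ is $s^2$, and $\kappa$ does not depend on $s$. Take $\Theta_1=0$, so that $\Delta=0$, and $\alpha_t=1$ for $t\le T$. The iteration becomes
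\begin{align*}
\Theta_{t+1}&=-\xi_t-Y_t(s+w_t),\\
w_t&=(1-\cos\zeta_t)\cos(\Theta_t+\xi_t),
\end{align*}
and $\E w_t^2\le\E\zeta^4/4=3/16$. Modulo $2\pi$, the angle $\Theta_t+\xi_t$ equals $\xi_t-\xi_{t-1}-Y_{t-1}w_{t-1}$, or $\xi_1$ when $t=1$. This has second moment at most $19/16$. From $\cos x\ge1-x^2/2$ and the independence of $\zeta_t$,
\[
\E w_t\ge c':=\tfrac{13}{32}\,\E(1-\cos\zeta)>0.
\]
Since $Y_t$ is centered and independent of $(\xi_t,w_t)$, it follows that $\E\Theta_{t+1}^2\ge s^2+2c's$. The left side of \eqref{eq:main} is therefore at least $(1-1/T)(s^2+2c's)$, while the right side is $s^2+\kappa\nu$. The bound fails when $2c's>\kappa\nu$ and $T$ is large. \hfill$\square$

\end{document}
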